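# Soft trust regions in infinity norm: a mesh-independent V-cycle decrease for elliptic models, and its logarithmic price

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recursive trust-region method of Gratton, Mouffe, Toint and Weber-Mendonça passes its infinity-norm trust region to coarser levels by averaging, so that the final step may leave the region. We determine what this tolerance gains and what it costs. The setting is that of uniformly elliptic convex quadratic models with Lipschitz leading coefficients on uniform grids of a cube, and of V-cycles that are not cut short by criticality tests. In the absence of nearby bound constraints, one V-cycle obtains a fixed fraction of the best decrease available in the trust region, in every dimension and independently of the mesh size $h$. Its step can exceed the radius by a factor of order $\log(1/h)$, and by no more, but it satisfies a mesh-independent exponential integral bound. If the region is instead enforced by the Gelman–Mandel restriction, the worst-case fraction for the Laplacian has exact order $1$, $1/\log(1/h)$ and $h^{2/5}$ in dimensions one, two and three. In dimension three, using this restriction to cap the step at $K$ radii preserves a fixed fraction only if $K$ grows at least like $\log(1/h)$.

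**Keywords:** multilevel optimization, trust-region subproblem, infinity norm, monotone multigrid, mesh independence.

## 1 Introduction

A trust-region step may be judged by comparing its model decrease with the best decrease available in the region. For Euclidean regions, the method of Moré and Sorensen (1983) obtains any prescribed fraction less than one of this optimum. Truncated conjugate gradients obtain one half when the model is strictly convex (Yuan, 2000), and Toint, Tomanos and Weber-Mendonça (2009) give a multilevel solver. A steepest-descent step, by contrast, can recover as little as a fraction $O(h^2)$ on an elliptic problem with mesh size $h$.

Gratton, Mouffe, Toint and Weber-Mendonça (2007) introduced a multilevel method, RMTR$_\infty$, whose trust region is a box (see also Gratton, Mouffe, Sartenaer, Toint and Tomanos, 2010). It transfers boxes between levels in two different ways. The bounds of the problem are *hard*, and are restricted by the formula of Gelman and Mandel (1990), which preserves feasibility. The trust region is *soft*: its bounds are merely averaged, and the prolongated step may violate them. The convergence theory of the method rests on Cauchy decrease and treats this violation as something to be tolerated. Since the hard formula could be applied to the trust region as well, we ask whether softness has any benefit, and how large the violation can be.

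The hard formula leads to monotone multigrid (Mandel, 1984, Kornhuber, 1994), which has been studied at length. Tai (2003) and Badea (2014) prove global rates for methods of this type, with constants that deteriorate as levels are added. See also Gräser and Kornhuber (2009), Bueler and Farrell (2023), and the recent preprint arXiv:2612.49630. These methods keep their corrections feasible, so their theory does not cover the soft formula. Infeasible coarse corrections also occur in the method of Brandt and Cryer (1983). We know of no earlier mesh-independent decrease estimate for the soft formula when the trust region is active.

We show, for elliptic quadratic models on uniform grids and for complete V-cycles, that the two formulae behave very differently. One soft cycle obtains a mesh-independent fraction of the optimal decrease, however complicated the active set (Theorem 4.4). Its step can be of order $\log(1/h)$ times the radius, but it is large only on small sets (Theorem 4.5). For the Laplacian, the hard cycle loses mesh independence in dimensions two and three, and we find the exact order of the loss (Theorem 4.7). In dimension three, even hard bounds lying far outside the trust region destroy the guarantee, unless their distance is at least of order $\log(1/h)$ radii (Theorem 4.8).

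The proofs use the subspace correction framework of Xu (1992) and Yserentant (1993). The additional ingredient is an $\ell_1$ bound on the change of the Lagrange multipliers from one level to the next. Our three-dimensional examples borrow the idea of a lattice of small obstacles from Cioranescu and Murat (1982).

Section 2 describes the subproblem and the cycle, and Section 3 gives a motivating example. The theory is developed in Section 4, and Section 5 discusses its limits.

## 2 The problem and algorithm

Let $\Omega=(0,1)^d$ and $r\ge1$. For $j=0,\ldots,r$, let $\mathcal N_j$ be the set of interior nodes of the uniform grid of size $h_j=2^{-j-1}$, and write $h=h_r$. The centre $o$ of $\Omega$ is a node at every level. Let $V_j$ be the space of continuous piecewise multilinear functions on this grid that vanish on $\partial\Omega$, with nodal basis $\{\varphi_{j,p}\}_{p\in\mathcal N_j}$. We identify a function of $V_j$ with its vector of nodal values, to which $\langle\cdot,\cdot\rangle$, $\|\cdot\|_1$ and $\|\cdot\|_2$ refer.

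The prolongation $P_j$ is the inclusion of $V_{j-1}$ in $V_j$, and the restriction is full weighting, $R_j=2^{-d}P_j^T$. Thus $R_j$ is nonnegative, its rows sum to one, and its columns sum to at most $2^{-d}$. We call $p\in\mathcal N_j$ a *child* of $q\in\mathcal N_{j-1}$ if $\varphi_{j-1,q}(p)>0$.

We consider the model

$$m(s)=-b(s)+\tfrac12a(s,s),\qquad a(v,w)=\int_\Omega \nabla v^TA\nabla w+\alpha vw, \tag{2.1}$$

where $b$, the negative gradient, is an arbitrary linear functional on $V_r$. For some $\kappa_a\ge1$, the symmetric matrix field $A$ is $\kappa_a$-Lipschitz with eigenvalues in $[\kappa_a^{-1},\kappa_a]$, and $0\le\alpha\le\kappa_a$. The case $A=I$, $\alpha=0$ is called the Laplacian. Given a radius $\Delta>0$, the optimal decrease is

$$\delta^*\stackrel{\rm def}{=}\max\{-m(v)\mid v\in V_r,\ \|v\|_\infty\le\Delta\}. \tag{2.2}$$

Let $[l,u]$ be a box at level $j$ containing the origin. Its *soft restriction* is $[R_jl,R_ju]$. Its *hard restriction* is the box whose bounds at $q\in\mathcal N_{j-1}$ are $\max_pl(p)$ and $\min_pu(p)$, where $p$ ranges over the children of $q$.

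A *sweep* minimizes the model exactly, within the current box, along each coordinate in turn. The order of the coordinates is arbitrary. We fix a number $\nu\ge1$ of sweeps and define the cycle as follows.

> **Algorithm 2.1: V$(j,y_{j+1},\mathcal F_j,\mathcal A_j)$**
>
> **Step 1: Pre-smoothing.** Set $\mathcal L_j=\mathcal F_j\cap\mathcal A_j$. Starting from $x=0$, apply $\nu$ sweeps to $x\mapsto m(y_{j+1}+x)$ on $\mathcal L_j$. Call the result $x_j$ and set $y_j=y_{j+1}+x_j$. If $j=0$, return $s_0=x_0$.
>
> **Step 2: Recursion.** Let $\mathcal F_{j-1}$ be the hard restriction of $\mathcal F_j-x_j$, and $\mathcal A_{j-1}$ the soft restriction of $\mathcal A_j-x_j$. Call V$(j-1,y_j,\mathcal F_{j-1},\mathcal A_{j-1})$ to obtain $s_{j-1}$.
>
> **Step 3: Post-smoothing.** If $x_j+s_{j-1}\notin\mathcal L_j$, return $s_j=x_j+s_{j-1}$. Otherwise apply at most $\nu$ further sweeps from this point and return the result $s_j$.

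The cycle is started at level $r$ with

$$y_{r+1}=0,\qquad \mathcal A_r=\{x\mid\|x\|_\infty\le\Delta\},\qquad \mathcal F_r=\{x\mid\|x\|_\infty\le K\Delta\},$$

where $K\in[1,\infty]$. Its step is $s=s_r$ and its decrease is $\delta=-m(s)$. We record five observations.

1. This is the V-cycle that RMTR$_\infty$ performs from a level inheriting a trust region of radius $\Delta$, with bounds at distance $K\Delta$, when its lower-level models are the restrictions of (2.1). All acceptance ratios inside the cycle then equal one. We take the radii proper to these levels large enough to be inactive, and we switch off the two criticality tests, (2.22) and (2.23) in Gratton et al. (2007), which may cut the cycle short. Given the stiffness matrices, a cycle costs $O(|\mathcal N_r|)$ operations.

2. Every box contains the origin. Define $\xi_r=x_r$ and $\xi_j=x_j+R_{j+1}\xi_{j+1}$ for $j<r$. As $R_{j+1}$ preserves constant vectors, induction gives

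$$\mathcal A_j=\{x\mid\|x+R_{j+1}\xi_{j+1}\|_\infty\le\Delta\}\quad(j<r),\qquad\|\xi_j\|_\infty\le\Delta. \tag{2.3}$$

   In particular, $\|x\|_\infty\le2\Delta$ on $\mathcal A_j$.

3. The hard restriction ensures that $x_j+\mathcal F_{j-1}\subseteq\mathcal F_j$, because an interpolated value is a convex combination of zero and the values at the parent nodes. Hence $s_j\in\mathcal F_j$, and $\|y_{j+1}+x\|_\infty\le K\Delta$ for $x\in\mathcal F_j$. If $u_j$ denotes the upper bound of $\mathcal F_j$, we also have

$$0\le u_{j-1}(p)\le u_j(p)-x_j(p)\qquad(p\in\mathcal N_{j-1}). \tag{2.4}$$

4. If $K=1$, then $\mathcal F_j\subseteq\mathcal A_j$ at all levels, since an average lies between a minimum and a maximum. We call this the *hard cycle*. It is the monotone multigrid V-cycle for (2.2), started at the origin.

5. If $K\ge2r+1$ and $j<r$, then $\mathcal F_j$ contains the centred cube of half-width $K\Delta-\sum_{i>j}\|x_i\|_\infty\ge2\Delta$. Hence $\mathcal L_j=\mathcal A_j$ at all levels, just as for $K=\infty$. We call this the *soft cycle*.

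Throughout, $C$ and $c$ denote positive constants that depend only on $d$, $\nu$ and $\kappa_a$, unless stated otherwise.

## 3 A motivating example

Both transfer operators have infinity norm one, which might suggest that the soft cycle violates its trust region by a bounded factor. In fact the violations can add up across levels. Consider

$$b(v)=M\Big[2^{dr+1}v(o)-\sum_{t\in\mathcal N_r}v(t)\Big]. \tag{3.1}$$

Since $\sum_{t\in\mathcal N_r}\varphi_{j,p}(t)=2^{d(r-j)}$, we have $b(\varphi_{j,o})\ge M$ and $b(\varphi_{j,p})\le-M$ for $p\ne o$. Any $y\in y_{j+1}+\mathcal A_j$ satisfies $\|y\|_\infty\le(2r+1)\Delta$, and so $|a(y,\varphi_{j,p})|\le Cr\Delta/h$. Choose $M$ to be twice this last bound.

Every coordinate then moves to the bound indicated by the sign of $b$. Thus $\xi_j$ equals $\Delta$ at $o$ and $-\Delta$ elsewhere. The central weight of $R_{j+1}$ is $2^{-d}$, whence

$$x_j(o)=\Delta-[R_{j+1}\xi_{j+1}](o)=2(1-2^{-d})\Delta\qquad(j<r).$$

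At each level $j\ge1$ the point $x_j+s_{j-1}$ lies outside $\mathcal A_j$, so there is no post-smoothing. Therefore

$$s(o)=\big[1+2(1-2^{-d})r\big]\Delta. \tag{3.2}$$

Here the first sweep already solves (2.2), and a stopping test would have ended the cycle at that point. We shall see, however, that in general the violation cannot be removed by the hard restriction without losing most of the decrease.

## 4 Decrease theory

For $w\in V_j$, define $\|w\|_{(j)}=h_j^{(d-2)/2}\|w\|_2$. The usual scaling arguments give

$$c\,h_j\|w\|_{(j)}\le\|w\|_{L^2}\le Ch_j\|w\|_{(j)},\qquad\|\nabla w\|_{L^2}\le C\|w\|_{(j)}. \tag{4.1}$$

Jensen's inequality gives $\|R_jw\|_2^2\le2^{-d}\|w\|_2^2$, that is

$$\|R_jw\|_{(j-1)}\le\tfrac12\|w\|_{(j)}. \tag{4.2}$$

We also use the classical strengthened Cauchy–Schwarz inequality (see Xu, 1992),

$$|a(w,w')|\le C\,2^{-(i-j)/2}\|w\|_{(j)}\|w'\|_{(i)}\qquad(w\in V_j,\ w'\in V_i,\ j\le i). \tag{4.3}$$

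To verify it for our coefficients, integrate by parts on each cell $T$ of level $j$. The trace and inverse inequalities bound the contribution of $T$ by $C(h_jh_i)^{-1/2}\|\nabla w\|_{L^2(T)}\|w'\|_{L^2(T)}$. Summing over $T$ and using (4.1), which also bounds the term in $\alpha$, gives (4.3).

We first check that full weighting produces a stable multilevel splitting. Results of this type are standard, and we include a short proof.

**Lemma 4.1** *Let $v\in V_r$, and define $v_r=v$ and $v_{j-1}=R_jv_j$. Then $\|v_j\|_\infty\le\|v\|_\infty$ for all $j$ and, for $0\le k\le r$,*

$$\|v_k\|_{(k)}^2+\sum_{j=k+1}^r\|v_j-v_{j-1}\|_{(j)}^2\le C\,4^k\|\nabla v\|_{L^2}^2. \tag{4.4}$$

**Proof.** The first claim holds because $R_j$ is an averaging operator. The term $\|v_k\|_{(k)}^2$ is bounded using (4.2), (4.1) and Poincaré's inequality.

For the sum, extend all grid functions by odd reflection to functions of period two in each variable. This extension commutes with $P_j$ and $R_j$. Let $E_j$ be $h_j^{d-2}$ times the sum, over the grid edges in one period, of the squared differences of $v_j$. Then $E_r\le C\|\nabla v\|_{L^2}^2$.

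The difference of $v_{j-1}$ along a coarse edge is twice a weighted mean of the differences of $v_j$ along parallel fine edges. The weights are the tensor product of $(1,3,3,1)/8$ in the direction of the edge and $(1,2,1)/4$ in the other directions. Each fine edge receives total weight $2^{-d}$. The square of a mean equals the mean of the squares minus the variance, so

$$E_j-E_{j-1}=2^dh_j^{d-2}\,\Sigma_j,$$

where $\Sigma_j$ is the sum of these variances over all coarse edges.

Any two adjacent parallel fine edges belong to a common stencil. Hence the sum of the squares of all pure and mixed second differences of $v_j$ is at most $C\Sigma_j$. The value of $v_j-P_jR_jv_j$ at a node is given by one of $2^d$ fixed stencils, each of which annihilates affine functions. It is therefore a fixed linear combination of nearby second differences. This gives $\|v_j-v_{j-1}\|_{(j)}^2\le C(E_j-E_{j-1})$, and summing over $j$ completes the proof. □

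We now turn to the smoother. A coordinate minimization of length $t$ at level $j$ decreases the model by at least $\frac12a(\varphi_{j,p},\varphi_{j,p})t^2\ge c\,h_j^{d-2}t^2$. Let $\delta_j$ be the decrease obtained by pre-smoothing at level $j$. Let $z_j=s_j-s_{j-1}$, with $s_{-1}=0$, be the total displacement produced by all sweeps at that level. Then

$$\|x_j\|_{(j)}^2\le C\delta_j,\qquad\sum_{j=0}^r\delta_j\le\delta,\qquad\sum_{j=0}^r\|z_j\|_{(j)}^2\le C\delta. \tag{4.5}$$

In the same way, if some of the coordinate steps of the cycle, all taken at levels $k$ or finer, have sum $w$ and total decrease $\delta'$, then (4.1) and the Cauchy–Schwarz inequality give

$$\|w\|_{L^2}\le Ch_k\sqrt{\delta'}. \tag{4.6}$$

Define the *multiplier* $\lambda_j(p)=b(\varphi_{j,p})-a(y,\varphi_{j,p})$, where $y$ is the total iterate just after the last pre-smoothing update of node $p$ at level $j$. It can be positive only if $x_j(p)$ is at the upper bound of $\mathcal L_j$, and negative only if $x_j(p)$ is at the lower bound. We measure the size of the active set by

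$$\omega_j^2\stackrel{\rm def}{=}\Delta^2h_j^{d-2}\,\big|\{p\in\mathcal N_j\mid\lambda_j(p)\ne0\}\big|.$$

The multipliers may be large at every level. The next lemma shows that their changes between levels are nevertheless controlled.

**Lemma 4.2** *For every $K$, there are vectors $\zeta_j$ with $\|\zeta_j\|_2\le Ch_j^{(d-2)/2}\sqrt{\delta_j}$ such that*

$$b(w)=a(y_j,w)+\langle\lambda_j+\zeta_j,w\rangle\qquad(w\in V_j). \tag{4.7}$$

*Moreover $\Delta\|\lambda_r\|_1\le C\delta_r$ and, for $1\le j\le r$,*

$$\Delta\|\lambda_{j-1}-P_j^T\lambda_j\|_1\le C(\omega_j+\omega_{j-1})\sqrt{\delta_j+\delta_{j-1}}. \tag{4.8}$$

**Proof.** Define $\zeta_j$ by (4.7). Then $\zeta_j(p)=-a(w_p,\varphi_{j,p})$, where $w_p$ is the part of the last pre-smoothing sweep performed after node $p$. Only neighbours of $p$ contribute, and the stiffness entries are at most $Ch_j^{d-2}$ in absolute value. The displacement of that sweep has squared norm $\|\cdot\|_{(j)}^2$ at most $C\delta_j$, which yields the bound on $\zeta_j$.

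The bounds of $\mathcal L_r$ are $\pm\Delta$. Taking $w=x_r$ in (4.7) therefore gives

$$\Delta\|\lambda_r\|_1=\langle\lambda_r,x_r\rangle=\delta_r-\tfrac12a(x_r,x_r)-\langle\zeta_r,x_r\rangle\le C\delta_r.$$

Next apply (4.7) to the same $w\in V_{j-1}$ at levels $j$ and $j-1$, and subtract:

$$\langle\lambda_{j-1}-P_j^T\lambda_j,w\rangle=\langle P_j^T\zeta_j-\zeta_{j-1},w\rangle-a(x_{j-1},w).$$

It follows that $\|\lambda_{j-1}-P_j^T\lambda_j\|_2\le Ch_j^{(d-2)/2}\sqrt{\delta_j+\delta_{j-1}}$. The number of nonzero entries of this vector is at most that of $\lambda_{j-1}$ plus $2^d$ times that of $\lambda_j$. The Cauchy–Schwarz inequality on its support gives (4.8). □

This reduces the comparison with the optimal decrease to a count of active nodes.

**Lemma 4.3** *For every $K$ and every $k\in\{0,\ldots,r\}$,*

$$\delta^*\le C\Big[4^k\delta+\sqrt\delta\,\Big(\sum_{j=k}^r\omega_j^2\Big)^{1/2}\Big]. \tag{4.9}$$

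**Proof.** Let $v\in V_r$ with $\|v\|_\infty\le\Delta$. In the notation of Lemma 4.1, set $w_k=v_k$ and $w_j=v_j-v_{j-1}$ for $j>k$, so that $v=\sum_{j\ge k}w_j$. By (4.7),

$$b(v)=\sum_{j=k}^r\Big[\sum_{i=j}^ra(x_i,w_j)+\langle\zeta_j,w_j\rangle\Big]+\sum_{j=k}^r\langle\lambda_j,w_j\rangle.$$

The first sum is at most $C2^k\sqrt\delta\,\|\nabla v\|_{L^2}$, by (4.3), (4.4), (4.5) and the bound on $\zeta_j$. Summation by parts turns the second into

$$\langle\lambda_r,v\rangle+\sum_{j=k+1}^r\langle\lambda_{j-1}-P_j^T\lambda_j,v_{j-1}\rangle.$$

As $\|v_j\|_\infty\le\Delta$ for all $j$, Lemma 4.2 now gives

$$b(v)\le C\Big[\delta+\sqrt\delta\,\Big(\sum_{j=k}^r\omega_j^2\Big)^{1/2}+2^k\sqrt\delta\,\|\nabla v\|_{L^2}\Big]. \tag{4.10}$$

We subtract $\frac12a(v,v)\ge\|\nabla v\|_{L^2}^2/(2\kappa_a)$ and maximize over $v$. □

We can now prove our main result. Its mechanism is that a soft bound becomes active only when the *average* displacement near a node reaches $\Delta$. Such a displacement has already produced a decrease of the size that (4.9) requires.

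**Theorem 4.4** *There is a constant $\kappa_{\rm opt}>0$, depending only on $d$, $\nu$ and $\kappa_a$, such that the soft cycle satisfies*

$$\delta\ge\kappa_{\rm opt}\,\delta^*$$

*for every number of levels, every $b$, every $\Delta>0$ and every choice of sweep orders.*

**Proof.** If $\lambda_j(p)\ne0$, then $|\xi_j(p)|=\Delta$ by (2.3). Hence, using (4.2) and (4.5),

$$\omega_j\le\|\xi_j\|_{(j)}\le\sum_{i=j}^r2^{-(i-j)}\|x_i\|_{(i)}\le C\sum_{i=j}^r2^{-(i-j)}\sqrt{\delta_i}.$$

Young's convolution inequality gives $\sum_j\omega_j^2\le C\delta$. The result is then (4.9) with $k=0$. □

Convexity plays only a small part in this argument. Up to (4.10), it was used only through the bound $a(\varphi_{j,p},\varphi_{j,p})\ge c\,h_j^{d-2}$ on the levels $j\ge k$. If we assume only $|\alpha|\le\kappa_a$, this bound still holds for $j\ge k_0$, where $k_0$ depends on $d$ and $\kappa_a$. A soft cycle with coarsest level $k_0$ therefore satisfies

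$$\delta\ge c\max_{\|v\|_\infty\le\Delta}\Big[b(v)-\tfrac12\|\nabla v\|_{L^2}^2\Big],$$

which is a mesh-independent substitute for Cauchy decrease on these indefinite models.

We return to the assumptions of Section 2 and consider the size of the step.

**Theorem 4.5** *The step of the soft cycle satisfies*

$$\|s\|_\infty\le(2r+1)\Delta\qquad\text{and}\qquad\int_\Omega s^2\exp\Big(\frac{|s|}{4\Delta}\Big)\le C\delta. \tag{4.11}$$

*For some $b$, one has $\|s\|_\infty\ge[1+2(1-2^{-d})r]\Delta$. Moreover, the exponential cannot be replaced by $\Phi(|s|/\Delta)$ for any positive nondecreasing $\Phi$ such that $t^{-1}\log\Phi(t)\to\infty$.*

**Proof.** At each level, either $s_j\in\mathcal A_j$, or $s_j=x_j+s_{j-1}$ with $x_j\in\mathcal A_j$. Thus $\|s_j\|_\infty\le2(j+1)\Delta$. The first bound follows, since $\mathcal A_r$ has half-width $\Delta$.

Let $0\le k\le r$. Where $|s|\ge4k\Delta$, we have $|s_{k-1}|\le\frac12|s|$ and so $|s|\le2|s-s_{k-1}|$. By (4.6),

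$$\int_{\{|s|\ge4k\Delta\}}s^2\le C4^{-k}\delta.$$

For $k>r$ the domain of integration is empty. The integral in (4.11) is therefore at most $C\delta\sum_{k\ge0}e^{k+1}4^{-k}\le C\delta$.

The lower bound on $\|s\|_\infty$ is (3.2). In that example $\delta\le b(s)\le C^r\Delta^2$. Also $s(o)\ge r\Delta$ and $s$ has Lipschitz constant at most $Cr\Delta/h$, so $s\ge r\Delta/2$ on a set of measure at least $ch^d$. Hence $\delta^{-1}\int s^2\Phi(|s|/\Delta)\ge C^{-r}\Phi(r/2)$, which is unbounded. □

The integral bound means that the violation does not spoil the acceptance test for nonlinearities of up to exponential growth, in any dimension.

**Corollary 4.6** *Let $f(x)=\int_\Omega[\frac12|\nabla x|^2+F(x)]-b_0(x)$ on $V_r$, where $b_0$ is linear and $F$ is convex and of class $C^3$, with $|F'''(t)|\le\kappa_Fe^{\kappa_F|t|}$. Let $\|\bar x\|_\infty\le\kappa_x$, and apply the soft cycle to the second-order Taylor model of $f(\bar x+\cdot)-f(\bar x)$. There are positive constants $\Delta_*$, $C$ and $c$, depending only on $d$, $\nu$, $F$ and $\kappa_x$, such that, for $\Delta\le\Delta_*$,*

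$$|f(\bar x)-f(\bar x+s)-\delta|\le C\Delta\delta$$

*and*

$$f(\bar x)-f(\bar x+s)\ge c\max_{\|v\|_\infty\le\Delta}[f(\bar x)-f(\bar x+v)].$$

**Proof.** The model has the form (2.1) with $\alpha=F''(\bar x)$, and its error at $w$ is at most $C\int|w|^3e^{\kappa_F|w|}$. If $\Delta\le1/(8\kappa_F)$, then $|s|e^{\kappa_F|s|}\le8\Delta e^{|s|/(4\Delta)}$, and (4.11) gives the first estimate. Hence $f(\bar x)-f(\bar x+s)\ge\frac12\delta$ for small $\Delta$.

If $\|v\|_\infty\le\Delta$, the error at $v$ is at most $C\Delta\|v\|_{L^2}^2$, and thus at most $\frac14a(v,v)$ for small $\Delta$. Then

$$f(\bar x)-f(\bar x+v)\le b(v)-\tfrac14a(v,v)=-2m(v/2)\le2\delta^*,$$

and Theorem 4.4 gives the second estimate. □

We now examine the hard cycle, in which a single fine node at its bound can block a much coarser basis function. Let $\psi_r$ be the infimum of $\delta/\delta^*$ for the hard cycle and the Laplacian, taken over all $b\ne0$, all $\Delta>0$ and all choices of sweeps allowed by Algorithm 2.1.

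**Theorem 4.7** *Up to positive factors depending only on $\nu$, the quantity $\psi_r$ equals $1$ if $d=1$, $1/r$ if $d=2$, and $h^{2/5}$ if $d=3$.*

**Proof.** *Lower bounds.* Let $S_{j,p}=\{\varphi_{j,p}>0\}$, and observe that $S_{j+1,t}\subseteq S_{j,p}$ when $t$ is a child of $p$. By induction, both bounds of $\mathcal F_j$ at $p$ have absolute value at least $\Delta-\sum_{i>j}\max_{\mathcal N_i\cap S_{j,p}}|x_i|$. Hence $\lambda_j(p)\ne0$ implies

$$\Delta\le\sum_{i=j}^r\max_{\mathcal N_i\cap S_{j,p}}|x_i|.$$

A point lies in at most $2^d$ of the sets $S_{j,p}$ of a given level. Taking the Euclidean norm over these nodes $p$ and using (4.5), we obtain

$$\omega_j\le Ch_j^{(d-2)/2}\sum_{i=j}^r\|x_i\|_2\le C\sum_{i=j}^r2^{(i-j)(d-2)/2}\sqrt{\delta_i}.$$

Thus $\sum_{j\ge k}\omega_j^2$ is at most $C\delta$, $Cr^2\delta$ and $C2^{r-k}\delta$ for $d=1$, $2$ and $3$ respectively. We apply (4.9) with $k=0$ in the first two cases and with $k=\lfloor r/5\rfloor$ in the third.

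The hard step is feasible, so $\psi_r\le1$. This settles $d=1$, and allows us to assume below that $r$ is large. Both examples use $\Delta=1$.

*Upper bound for $d=2$.* Let $\mu_j(v)=h_j^{-2}\int\varphi_{j,o}v$, which is a mean of $v$ near $o$. For $w\in V_i$, we have

$$|\mu_j(w)|\le C2^{-(i-j)}\|w\|_{(i)}\quad(j<i),\qquad|\mu_j(w)-w(o)|\le C2^{-(j-i)}\|w\|_{(i)}\quad(j\ge i).$$

The first bound follows from (4.1), and the second from $|\nabla w|\le C\|w\|_2/h_i$. Given $\epsilon\in(0,1)$ and $\Gamma\ge4/\epsilon$, define

$$\beta_r=\frac\Gamma r,\qquad\beta_j=\beta_{j+1}+\min\Big[\frac1r,\epsilon\beta_{j+1}^2\Big],\qquad b(v)=\beta_rv(o)+\sum_{j=0}^{r-1}(\beta_j-\beta_{j+1})\mu_j(v).$$

The increments are at most $1/r$, so there is an absolute constant $\kappa_0$ such that

$$|b(w)-\beta_iw(o)|\le\frac{\kappa_0}r\|w\|_{(i)}\qquad(w\in V_i). \tag{4.12}$$

We take $\Gamma=\max[4/\epsilon,2\kappa_0]$, so that $b(\varphi_{i,o})\ge\frac12\beta_i$ for every $i$.

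If the minimum defining $\beta_j$ is attained by its second term, then $\beta_j\le2\beta_{j+1}$ and so $1/\beta_{j+1}-1/\beta_j\ge\epsilon/2$. As $1/\beta_r\le\epsilon r/4$, this happens at most $r/2$ times. Hence $\beta_0\ge\frac12$, and a fixed small multiple of $\varphi_{0,o}$ shows that $\delta^*\ge c$.

On the other hand, (4.12), (4.5) and summation by parts give

$$\delta\le\sum_{i=0}^rb(z_i)\le\beta_rs(o)+\sum_{j=0}^{r-1}(\beta_j-\beta_{j+1})s_j(o)+C\sqrt{\delta/r}. \tag{4.13}$$

Here $s(o)\le1$ and $s_j(o)\le u_j(o)\le2$. If $u_j(o)>0$, then (2.4) shows that $x_{j+1}(o)$ is below its upper bound, so $\lambda_{j+1}(o)\le0$. By (4.7) and (4.3), we then have

$$\tfrac12\beta_{j+1}\le a(y_{j+1},\varphi_{j+1,o})+\zeta_{j+1}(o)\le C\sum_{i>j}2^{-(i-j)/2}\sqrt{\delta_i}.$$

The sum of $\beta_{j+1}^2$ over such indices $j$ is therefore at most $C\delta$. Thus (4.13) yields

$$\delta\le\Gamma/r+C\epsilon\delta+C\sqrt{\delta/r},$$

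with $C$ independent of $\epsilon$. Fixing $\epsilon$ small enough gives $\delta\le C/r$.

*Upper bound for $d=3$.* Let $k=\lfloor r/5\rfloor$ and $H=h_k$, so that $H^5$ is of order $h$. Define

$$\bar y=\sum_{p\in\mathcal N_k}\varphi_{r,p},\qquad b(v)=a(\bar y,v)+\int_\Omega v.$$

Then $a(\bar y,\bar y)\le ChH^{-3}\le CH^2$. Hence $b(\varphi_{0,o})\ge\frac18-CH$ and $\delta^*\ge c$.

Let the first sweep at level $r$ begin with the nodes of $\mathcal N_k$. Any order beginning with $\mathcal N_{r-1}$ has the same effect, because these nodes are not coupled at level $r$. Each node of $\mathcal N_k$ moves to its upper bound. The iterate becomes $\bar y$, and the decrease so far is $-m(\bar y)\le CH^2$. From then on,

$$m(\bar y)-m(\bar y+w)=\int_\Omega w-\tfrac12a(w,w)\le\int_\Omega w. \tag{4.14}$$

Set $x_r'=x_r-\bar y$ and $x_j'=x_j$ for $j<r$. By (4.14) and (4.6), the decrease obtained between $\bar y$ and $y_j$ is at most $Ch_j^2$. Hence $\|x_j'\|_{(j)}\le Ch_j$, that is $\|x_j'\|_2\le Ch_j^{1/2}$. By (2.4), $s_k(p)\le u_k(p)\le-\sum_{j>k}x_j'(p)$ for $p\in\mathcal N_k$. Since $|\mathcal N_k|\le H^{-3}$,

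$$\int_\Omega s_k=H^3\sum_{p\in\mathcal N_k}s_k(p)\le H^{3/2}\sum_{j>k}\|x_j'\|_2\le CH^2.$$

Finally, $s-\bar y-s_k$ is a sum of coordinate steps taken after $\bar y$ at levels finer than $k$. So (4.14) and (4.6) show that $\delta'=m(\bar y)-m(s)$ satisfies $\delta'\le CH\sqrt{\delta'}+CH^2$. Thus $\delta\le CH^2\le Ch^{2/5}$. □

A natural compromise is to keep the soft trust region and to cap the violation by hard bounds at a moderate distance $K\Delta$. Our last result shows that this fails in three dimensions.

**Theorem 4.8** *Let $d=3$ and let $a$ be the Laplacian. There is a constant $\kappa>1$, depending only on $\nu$, with the following property. For every $r$ and every $K\in[1,\infty)$, there exist $b\ne0$ and $\Delta$ such that, for all sweep orders,*

$$\delta\le\kappa^Kh^{1/5}\,\delta^*. \tag{4.15}$$

*Consequently, a mesh-independent fraction of the optimal decrease can be guaranteed only if $K\ge cr$ for all large $r$. By Theorem 4.4, $K\ge2r+1$ is sufficient.*

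**Proof.** Take $\Delta=1$. Since $\|s\|_\infty\le K$, convexity gives $\delta\le-Km(s/K)\le K\delta^*$. We may therefore assume that $\kappa_2^Kh$ is smaller than a fixed small constant, where $\kappa_2\ge4$ is specified below, since otherwise (4.15) holds for large $\kappa$.

Let $\ell=r-\lceil K\rceil$, and define

$$M=\kappa_1Kh_\ell^2/h,\qquad\Lambda_0=M(2h_\ell/h)^3.$$

We choose the absolute constant $\kappa_1$ so that

$$|a(y,\varphi_{j,q})|+\int_\Omega\varphi_{j,q}<M\qquad(j>\ell,\ y\in V_r,\ \|y\|_\infty\le K). \tag{4.16}$$

This is possible because $|\nabla y|\le CK/h$ and $\int|\nabla\varphi_{j,q}|\le Ch_j^2$. We then choose the absolute constant $\kappa_2$ so that $\Lambda_0\le\kappa_2^Kh$. Let $H=h_k$ be the mesh size with $(H/2)^5<\kappa_2^Kh\le H^5$. Then $H$ is small, $\Lambda_0\le H^5$, and $h_\ell\le H^5$, so $k<\ell$.

The cubes $Z_p=\{\varphi_{\ell,p}>0\}$, for $p\in\mathcal N_k$, are disjoint, and each contains at most $\Lambda_0/M-1$ nodes of $\mathcal N_r$. With $\Lambda=H^4\ge\Lambda_0$, set

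$$b(v)=\int_\Omega v+\sum_{p\in\mathcal N_k}\Big[\Lambda v(p)-M\sum_{t\in\mathcal N_r\cap Z_p}v(t)\Big].$$

Then $b(\varphi_{0,o})\ge\frac18-H^2$, and so $\delta^*\ge c$. We bound $\delta$ in three stages.

*The levels $j>\ell$ exhaust the hard bounds at $\mathcal N_k$.* Fix $p\in\mathcal N_k$. By (4.16), at each of these levels $p$ moves to its upper bound. Likewise, each node $q\ne p$ with $\{\varphi_{j,q}>0\}\subseteq Z_p$ moves to its lower bound. The children of such a node $q$ are nodes of the same kind, so induction from level $r$ and (2.3) give $\xi_j(q)=-1$.

These nodes include all the neighbours of $p$. The soft upper bound at $p$ is thus at least one at every level $j>\ell$, and (2.4) gives $u_{j-1}(p)\le\max[u_j(p)-1,0]$. After $\lceil K\rceil$ levels we have $u_\ell(p)=0$.

The iterate $y=y_{\ell+1}$ would be the same if $\Lambda$ were replaced by $\Lambda_0$. Indeed, at these levels $\Lambda$ enters only the coordinate problems at nodes of $\mathcal N_k$, whose outcome is unchanged. Let $b^0$ be this modified functional, and let $\delta^0=b^0(y)-\frac12a(y,y)$ be the corresponding decrease. By (4.6),

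$$\delta^0+\tfrac12a(y,y)=b^0(y)\le CH\sqrt{\delta^0}+2KH^{-3}\Lambda_0,$$

whence $a(y,y)\le CKH^2$.

*The levels $k<j\le\ell$ release little slack.* Let $w=\sum_{k<j\le\ell}x_j$ and $\delta'=m(y)-m(y+w)$. Then $\|w\|_\infty\le2K$, and (2.4) gives $0\le u_k(p)\le-w(p)$ for $p\in\mathcal N_k$. Using (4.6) again,

$$\delta'=b(w)-a(y,w)-\tfrac12a(w,w)\le b(w)+\tfrac12a(y,y)\le CH\sqrt{\delta'}-\Lambda\sum_{p\in\mathcal N_k}u_k(p)+CKH^2.$$

Therefore $\Lambda\sum_pu_k(p)\le CKH^2$.

*The remaining levels are blocked.* Since $s_k\in\mathcal F_k$, we have $\int s_k\le H^3\sum_pu_k(p)\le CKH$. Hence

$$\delta\le b(s)\le\int_\Omega(s-s_k)+\int_\Omega s_k+KH^{-3}(\Lambda+\Lambda_0)\le CH\sqrt\delta+CKH.$$

Thus $\delta\le CKH\le CK\kappa_2^{K/5}h^{1/5}$, which proves (4.15). Taking logarithms gives the last statement. □

For $K>1$, the hard bounds in this theorem lie strictly outside the trust region and play no part in the subproblem (2.2). They harm the cycle only through their restriction to coarse levels.

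## 5 Conclusion and perspectives

For the elliptic models considered here, the soft treatment of the trust region in RMTR$_\infty$ has a provable benefit. It allows a single V-cycle to obtain a mesh-independent fraction of the optimal decrease, which the hard treatment cannot guarantee in dimensions two and three. The price is a violation proportional to the number of levels in the worst case. At uniformly bounded iterates of the semilinear problems of Corollary 4.6, this violation does not force the radius to shrink with the mesh.

Our results concern one complete cycle on uniform grids. They do not cover cycles interrupted by criticality tests, and they do not give a global iteration bound for the nonlinear method. The example attaining $h^{2/5}$ uses a particular class of sweep orders, while the exponent $1/5$ proved for all orders is not claimed to be sharp. Theorem 4.8 applies to caps enforced by the Gelman–Mandel restriction, and does not exclude other ways of bounding the step. We have not determined the smallest cap that preserves mesh independence in two dimensions.

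## References

arXiv:2612.49630. A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization. Preprint.

L. Badea. Global convergence rate of a standard multigrid method for variational inequalities. *IMA Journal of Numerical Analysis*, **34**(1), 197–216, 2014.

A. Brandt and C. W. Cryer. Multigrid algorithms for the solution of linear complementarity problems arising from free boundary problems. *SIAM Journal on Scientific and Statistical Computing*, **4**, 655–684, 1983.

E. Bueler and P. E. Farrell. A full approximation scheme multilevel method for nonlinear variational inequalities. arXiv:2308.06888, 2023.

D. Cioranescu and F. Murat. Un terme étrange venu d'ailleurs. *in* 'Nonlinear Partial Differential Equations and their Applications, Collège de France Seminar', Vol. II, pp. 98–138. Pitman, 1982.

E. Gelman and J. Mandel. On multilevel iterative methods for optimization problems. *Mathematical Programming*, **48**(1), 1–17, 1990.

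C. Gräser and R. Kornhuber. Multigrid methods for obstacle problems. *Journal of Computational Mathematics*, **27**(1), 1–44, 2009.

S. Gratton, M. Mouffe, A. Sartenaer, Ph. L. Toint, and D. Tomanos. Numerical experience with a recursive trust-region method for multilevel nonlinear bound-constrained optimization. *Optimization Methods and Software*, **25**(3), 359–386, 2010.

S. Gratton, M. Mouffe, Ph. L. Toint, and M. Weber-Mendonça. A recursive trust-region method in infinity norm for bound-constrained nonlinear optimization. Report 07/01, Department of Mathematics, University of Namur, 2007.

R. Kornhuber. Monotone multigrid methods for elliptic variational inequalities I. *Numerische Mathematik*, **69**, 167–184, 1994.

J. Mandel. A multilevel iterative method for symmetric, positive definite linear complementarity problems. *Applied Mathematics and Optimization*, **11**, 77–95, 1984.

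J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM Journal on Scientific and Statistical Computing*, **4**(3), 553–572, 1983.

X.-C. Tai. Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities. *Numerische Mathematik*, **93**, 755–786, 2003.

Ph. L. Toint, D. Tomanos, and M. Weber-Mendonça. A multilevel algorithm for solving the trust-region subproblem. *Optimization Methods and Software*, **24**(2), 299–311, 2009.

J. Xu. Iterative methods by space decomposition and subspace correction. *SIAM Review*, **34**(4), 581–613, 1992.

H. Yserentant. Old and new convergence proofs for multigrid methods. *Acta Numerica*, **2**, 285–326, 1993.

Y. Yuan. On the truncated conjugate gradient method. *Mathematical Programming*, **87**, 561–573, 2000.
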